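# Ball's Inequality for the Non-Convex Receptive Fields of Local Relevance Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-based classifiers which give every prototype its own relevance profile, normalized to sum one, can have non-convex receptive fields. We show that these fields nevertheless obey Ball's reverse isoperimetric inequality for convex sets, up to a constant. With $p$ prototypes, a standard Gaussian input in $\mathbb R^n$ lies within distance $\epsilon$ of the border of a given field with probability $O(\epsilon\min\{p,n^{1/4}\})$, and the factor $\min\{p,n^{1/4}\}$ is optimal. For a class with $k$ prototypes the probability is $O(\epsilon(n^{1/4}+k\ln^2k))$, however many prototypes compete with it. Both bounds extend to full relevance matrices of trace one if $p\le e^{\sqrt n}$. For Gaussian inputs, and for bounded densities on a cube, we obtain learning guarantees which do not depend on the number of prototypes of the opposite class.

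## 1 Introduction

A prototype-based classifier divides the data space into receptive fields and gives each field a label. Learning vector quantization (LVQ) [13] does this with the Euclidean metric, and relevance LVQ [9] with one learned diagonal metric. In both cases the fields are convex. Convexity limits how much border a field can have, no matter how many prototypes surround it: by a theorem of Ball [2], a convex set in $\mathbb R^n$ has Gaussian surface area at most $4n^{1/4}$.

Hammer, Schleif and Villmann [8] attach a separate relevance profile to every prototype. They point out that convexity is lost, and they derive a margin bound which grows with the number $p$ of prototypes. This leaves open how irregular the new fields can be. Can enough competitors shred a field, so that its border passes close to a large part of the data?

We show that they cannot. The reason is the constraint that each profile sums to one, which makes the difference of any two distance functions a harmonic polynomial. The consequences are as follows.

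* For a class with $k$ prototypes, the $\epsilon$-neighborhood of its border has standard Gaussian measure $O(\epsilon(n^{1/4}+k\ln^2k))$, independently of $p$.
* For a single field, the worst case is of exact order $\min\{1,\epsilon p,\epsilon n^{1/4}\}$. If the product of the relevances is normalized instead of their sum, the measure can be of order $\min\{1,\epsilon p\}$ already in the plane.
* For two classes, one of which has a bounded number of prototypes, $2^{\tilde O(\sqrt n)}$ Gaussian examples suffice for learning to fixed accuracy. For bounded densities on a cube of fixed dimension $n\ge2$, the minimax error in the noise-free case is of order $m^{-1/n}$ after $m$ examples.

The upper bounds hold for all networks of the stated form, so the training method plays no role. They also cover full relevance matrices of trace one, provided in the Gaussian case that $p\le e^{\sqrt n}$.

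## 2 Prototype-based classification

Throughout, $n\ge2$. We write $|x|$ for the Euclidean norm, $\|A\|$ for the Frobenius norm, and $B(x,\epsilon)$ for the closed ball. The standard Gaussian measure is $\gamma$ and its density is $\varphi$. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ positive constants depending only on $n$. Their values may change from line to line.

### 2.1 Local metrics

A *network* consists of labeled prototypes $w^1,\dots,w^p\in\mathbb R^n$ with distance functions

$$d_r(x)=(x-w^r)^T\Lambda^r(x-w^r),\qquad \Lambda^r\succeq0,\quad \operatorname{tr}\Lambda^r=1 .$$

It is *diagonal* if all $\Lambda^r$ are diagonal. Diagonal networks are the classifiers of [8], and general networks are those of local matrix LVQ [19].

For a set $J$ of indices, let $\operatorname{win}_J(x)$ be the smallest $r\in J$ at which $d_r(x)$ is minimal over $J$. We omit $J$ if it contains all indices. The receptive field of $w^r$ is $\Omega_r=\{x:\operatorname{win}(x)=r\}$. We fix one class, with index set $I$ of size $k\ge1$ and region $D=\bigcup_{r\in I}\Omega_r$.

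For $S\subset\mathbb R^n$ and $\epsilon>0$, put

$$\partial_\epsilon S=\{x: B(x,\epsilon)\text{ meets both }S\text{ and its complement}\}.$$

Thus $\partial_\epsilon D$ consists of the inputs which a perturbation of length at most $\epsilon$ can move into or out of the class. In the terminology of [5], they have small sample margin.

If $d_r-d_s$ is constant, one of the two prototypes never wins and can be deleted. In proving upper bounds we therefore assume that no such pair exists.

### 2.2 Size of class borders

The Gaussian surface area of $S$ is

$$\Gamma(S)=\liminf_{\epsilon\to0}\ \gamma\{x\notin S:\operatorname{dist}(x,S)\le\epsilon\}/\epsilon .$$

Nazarov [15] showed that the order $n^{1/4}$ in Ball's theorem is optimal; see [18] for improved constants and [14] for a recent account. He also proved the bound $O(\sqrt{\ln p})$ for intersections of $p$ half-spaces, see [12]. These results cover the fields of a global metric.

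With local metrics a field is an intersection of indefinite quadratic constraints. Kane [11] proved $\Gamma\le 2/\sqrt{2\pi}$ for one quadratic constraint, which gives $\Gamma(D)=O(kp)$. Jog [10] proved reverse isoperimetric inequalities for another non-convex family, the unions of balls of a fixed radius, but receptive fields are not of this form in general. We know of no earlier bound for these fields which is independent of $p$.

We use three standard facts.

**(F1)** A polynomial $Z$ of degree at most two in independent Gaussian variables satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ [16].

**(F2)** If the graphs of $q$ continuous functions on an interval meet pairwise at most four times, their lower envelope has at most $Cq2^{\alpha(q)}$ pieces [1]. Here $\alpha$ is the inverse Ackermann function. In particular, $2^{\alpha(q)}\le C\sqrt{\ln q}$ for $q\ge2$.

**(F3)** If $A$ is symmetric with trace zero and $g\sim\gamma$, then $\Pr(|g^TAg|>u\|A\|)\le3e^{-u/4}$.

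For (F3), let $A\neq0$ and let $a_i$ be the eigenvalues of $A/\|A\|$. Then $\mathbb E\exp(\pm g^TAg/(4\|A\|))=\prod_i(1\mp a_i/2)^{-1/2}\le e^{1/8}$, and Markov's inequality applies.

## 3 Borders of local relevance networks

### 3.1 Harmonic borders

Put $h_{rs}=d_r-d_s$. For $h=h_{rs}$ and $A=\Lambda^r-\Lambda^s$ we have

$$h(x+v)=h(x)+\nabla h(x)\cdot v+v^TAv,\qquad \operatorname{tr}A=0. \tag{1}$$

Whenever such an $h$ occurs below, $A$ denotes its matrix.

In a diagonal network, $\sigma^TA\sigma=0$ for every $\sigma\in\{-1,1\}^n$. Hence all $h_{rs}$ are affine along lines of direction $\sigma$, and every field meets such a line in an interval. The fields are thus convex along all diagonals of the cube, an instance of restricted-orientation convexity [6]. This already gives a sharp Euclidean estimate.

**Proposition 1.** *For every diagonal network and every convex body $K$, the perimeter of $\Omega_r\cap K$ is at most $\sqrt2$ times that of $K$. The factor $\sqrt2$ is optimal for every $n\ge2$.*

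*Proof.* Let $F=\Omega_r\cap K$, and let $\nu$ denote the unit normal on the reduced boundary $\partial^*$. The integral $\int_{\partial^*F}|\nu\cdot\sigma|$ is obtained by counting essential boundary points on the lines of direction $\sigma$. On each line $F$ is a subinterval of $K$, so

$$\int_{\partial^*F}|\nu\cdot\sigma|\le\int_{\partial^*K}|\nu\cdot\sigma| .$$

Average over $\sigma$ and use the sharp Khintchine inequality $1/\sqrt2\le\mathbb E_\sigma|\nu\cdot\sigma|\le1$ [21].

For optimality take $d_0=x_1^2$ with competitors $(x_2-j/q)^2$, $0\le j\le q$, and let $K=[-\frac1{2q},\frac1{2q}]\times[0,1]^{n-1}$. Inside $K$, the field $\Omega_0$ is bounded by two zigzag surfaces of area $\sqrt2$ each. The perimeter of $K$ tends to $2$ as $q\to\infty$. ∎

For neighborhoods of the border, and for full matrices, we use random directions. Because the trace vanishes, $h$ is convex along a random line with constant probability. We need a quantitative form of this which tolerates a bias in the direction. Fix $a=72^{-2}$.

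**Lemma 2.** *Let $A$ be symmetric with trace zero, and let $b,\mu\in\mathbb R^n$ satisfy $|\mu^TA\mu|\le a\|A\|$. Then $v\sim N(\mu,\mathrm{Id})$ satisfies, with probability at least $2a$,*

$$|b\cdot v|\ge a|b|\qquad\text{and}\qquad v^TAv\ge a(\|A\|+|Av|).$$

*Proof.* The first inequality fails with probability at most $a$. This settles the case $A=0$.

Otherwise write $v=\mu+\xi$ and $Z=\xi^TA\xi+2\mu^TA\xi$. Then $\mathbb EZ=0$ and $\zeta^2:=\mathbb EZ^2=2\|A\|^2+4|A\mu|^2$. Hölder's inequality and (F1) give $\mathbb E|Z|\ge\zeta^3/(\mathbb EZ^4)^{1/2}\ge\zeta/9$. By Cauchy–Schwarz,

$$\zeta/18\le\mathbb EZ_+\le\zeta/36+\zeta\Pr(Z\ge\zeta/36)^{1/2},$$

so $\Pr(Z\ge\zeta/36)\ge4a$. Moreover $\mathbb E|Av|^2\le\zeta^2$, so $\Pr(|Av|>72\zeta)\le a$.

With probability at least $2a$, therefore, the first inequality holds together with $Z\ge\zeta/36$ and $|Av|\le72\zeta$. In that event

$$v^TAv=Z+\mu^TA\mu\ge143a\zeta\ge a(\|A\|+|Av|). \qquad ∎$$

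### 3.2 Near ties

Call $x$ *$\eta$-close* to $h$ if

$$|h(x)|\le\omega_h(x,\eta):=\eta|\nabla h(x)|+\eta^2\|A\| .$$

By (1), this holds whenever $h$ has a zero in $B(x,\eta)$. Since $h$ is not constant, $\omega_h(x,\eta)>0$ for $\eta>0$.

Let $N_\eta(J)$ be the set of $x$ which are $\eta$-close to $h_{rs}$ for $r=\operatorname{win}_J(x)$ and some $s\in J\setminus\{r\}$. If $x\notin N_\eta(J)$, then $\operatorname{win}_J$ is constant on $B(x,\eta)$.

The next proof combines harmonicity with Kane's method of counting sign changes along a random ellipse [11].

**Lemma 3.** *If $|J|=q$, then $\gamma(N_\eta(J))\le C\eta\,q2^{\alpha(q)}$.*

*Proof.* Fix $x\in N_\eta(J)$, with $r,s$ as in the definition, and put $u=2\eta/a$. For every $j\in J$ there is another index $j'\in J$ such that $h=h_{jj'}$ satisfies $h(x)\ge-\omega_h(x,\eta)$. Indeed, take $j'=s$ if $j=r$, and $j'=r$ otherwise.

Let $g\sim\gamma$. By Lemma 2 with $\mu=0$ and the symmetry $g\mapsto-g$, with probability at least $a$ we have $\nabla h(x)\cdot g\ge a|\nabla h(x)|$ and $g^TAg\ge a\|A\|$. Then (1) gives $h(x+ug)\ge\omega_h(x,\eta)>0$, so $j$ does not win at $x+ug$.

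Thus no index wins at $x+ug$ with probability greater than $1-a$. For independent $x,g,g'\sim\gamma$ it follows that

$$a\,\gamma(N_\eta(J))\le\Pr\big(\operatorname{win}_J(x+ug)\ne\operatorname{win}_J(x+ug')\big).$$

The two points on the right have the joint law of $(Y_0,Y_\theta)$, where

$$Y_\phi=\sqrt{1+u^2}\,(G\cos\phi+G'\sin\phi),$$

$G,G'\sim\gamma$ are independent, and $\theta=\arccos\frac1{1+u^2}\le3u$.

Each $h_{jj'}(Y_\phi)$ is a trigonometric polynomial of degree at most two. Almost surely it is nonzero at $0$ and at $\theta$, and so has at most four zeros per period. By (F2), the lower envelope of the functions $d_j(Y_\phi)$, $j\in J$, has at most $Cq2^{\alpha(q)}$ breakpoints per period.

Different winners at $0$ and $\theta$ force a breakpoint in $(0,\theta)$. Since $Y_\phi$ is stationary, the expected number of such breakpoints is at most $C\theta q2^{\alpha(q)}$. ∎

Networks remain networks under translations and dilations of the data space. Hence Lemma 3 holds for $N(0,\tau\,\mathrm{Id})$ with $\eta/\sqrt\tau$ in place of $\eta$ on the right.

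Next we count the winners along a short segment, using the random sampling idea of Clarkson and Shor [4].

**Lemma 4.** *Let $x\sim N(0,\tau\,\mathrm{Id})$ with $\tau\ge1/2$, and let $g\sim\gamma$ be independent of $x$. Let $M$ be the number of values taken by $\operatorname{win}_I(x+tg)$ for $0\le t\le 2T$. Then $\mathbb EM\le2+CTk\ln^2k$.*

*Proof.* Assume $k\ge2$. Let $\mathcal G$ be the event that all $h=h_{rs}$ with $r,s\in I$ satisfy

$$|\nabla h(x)\cdot g|\le\beta|\nabla h(x)|,\qquad |g^TAg|\le\beta^2\|A\| .$$

By (F3) and a union bound, $\Pr(\mathcal G)\ge1-1/k$ for a suitable $\beta=C\sqrt{\ln k}$. On $\mathcal G$, the point $x$ is $2\beta T$-close to every such $h$ which has a zero on the segment.

Fix $2\le j\le k$, and form $J\subset I$ by keeping each index independently with probability $2/j$. Suppose that $\mathcal G$ holds and $M\ge j$. A binomial variable of mean $2$ has median $2$. So, with probability at least $1/2$, the set $J$ contains two of the $M$ winners.

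In that case one of them, say $s$, differs from $r=\operatorname{win}_J(x)$. We have $h_{rs}(x)\le0$, while $h_{rs}\ge0$ where $s$ wins. So $h_{rs}$ vanishes on the segment, and $x\in N_{2\beta T}(J)$. Since $\mathbb E|J|=2k/j$, Lemma 3 gives

$$\Pr(M\ge j,\ \mathcal G)\le C\beta T\,2^{\alpha(k)}k/j .$$

Sum over $j$, and note that the complement of $\mathcal G$ contributes at most $1$ to $\mathbb EM$. ∎

### 3.3 The reverse isoperimetric inequality

Ball's proof rests on the fact that almost every line crosses the boundary of a convex set at most twice. A line may cross the border of a local field many times. However, once it leaves through a constraint which is convex along the line, it cannot return. We count only these crossings.

For $y\in\partial_\epsilon\Omega_r$, let $s\ne r$ be the smallest other index which wins somewhere in $B(y,\epsilon)$, and put $h=h_{rs}$. Then $y$ is $\epsilon$-close to $h$, and $h\le0$ on $\Omega_r$. Call $v$ an *exit direction* of $\Omega_r$ at $y$ if

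$$|\nabla h(y)\cdot v|\ge\tfrac a2|\nabla h(y)|,\qquad v^TAv\ge\tfrac a2(\|A\|+|Av|).$$

Put $\ell=5\epsilon/a$.

**Lemma 5.** *For all $x$, $v$ and $r$, the set of $t\in\mathbb R$ such that $x+tv\in\partial_\epsilon\Omega_r$ and $v$ is an exit direction of $\Omega_r$ there has Lebesgue measure at most $2\ell$.*

*Proof.* Let $y=x+tv$ be such a point, and suppose $\nabla h(y)\cdot v\ge0$. For $u\ge\ell$ and $|e|\le\epsilon$, expansion (1) and $\epsilon$-closeness give

$$h(y+uv+e)\ \ge\ \big(\tfrac a2u-2\epsilon\big)\big(|\nabla h(y)|+u|Av|\big)+\big(\tfrac a2u^2-2\epsilon^2\big)\|A\|\ >\ 0 .$$

So $B(y+uv,\epsilon)$ misses $\Omega_r$ for all $u\ge\ell$. The parameters $t$ with this sign therefore form a set of diameter at most $\ell$. Replacing $v$ by $-v$ treats the other sign. ∎

**Lemma 6.** *If $\rho\ge0$ is locally Lipschitz and tends to zero at infinity, then*

$$\int_{\partial_\epsilon D}\rho\ \le\ Ck\epsilon\int_{\mathbb R^n}|\nabla\rho| .$$

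*Proof.* Fix $r$ and $v\ne0$. On every line, $\sup_t\rho(x+tv)\le\frac12\int|\partial_t\rho(x+tv)|\,dt$. By Lemma 5 and Fubini's theorem, the integral of $\rho$ over those $y\in\partial_\epsilon\Omega_r$ at which $v$ is an exit direction is at most $\ell\int|\nabla\rho\cdot v|$.

Averaging over $v\sim\gamma$ and using Lemma 2 yields $2a\int_{\partial_\epsilon\Omega_r}\rho\le\ell\int|\nabla\rho|$. Finally, $\partial_\epsilon D\subset\bigcup_{r\in I}\partial_\epsilon\Omega_r$. ∎

For $\rho=\varphi$ this gives $Ck\sqrt n\,\epsilon$, which is already independent of $p$. To reach $n^{1/4}$ we follow a Gaussian line $x+tg$. Its variance grows only by $t^2$, which hardly changes the distribution of the position for $t\le n^{-1/4}$. The difficulty is that, given the position $y$, the direction $g$ has a bias of about $ty$. The effect of this bias in Lemma 2 is measured by

$$R(y)=\max\Big\{\frac{|y^TAy|}{\|A\|}:\ A=\Lambda^r-\Lambda^s\ne0\Big\},$$

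with $R=0$ if all matrices coincide. Choose $L\ge1$ such that

$$\gamma(R>L)\le1/n . \tag{2}$$

We cover $\partial_\epsilon D$ by three parts.

**Points with $R>2L$.** Let $\rho=\varphi\cdot\min\{1,(R/L-1)_+\}$. Almost everywhere $|\nabla R|\le2|y|$, and hence $|\nabla\rho|\le3|y|\varphi\,1_{R>L}$. Cauchy–Schwarz and (2) give $\int|\nabla\rho|\le3$. By Lemma 6 this part has measure at most $Ck\epsilon$.

**Points of $N_\epsilon(I)$.** By Lemma 3 this part has measure at most $Ck2^{\alpha(k)}\epsilon$.

**The remaining set $E$.** For $y\in E$, the function $\operatorname{win}_I$ has a constant value $r(y)$ on $B(y,\epsilon)$. In this ball $D$ coincides with $\Omega_{r(y)}$, so $y\in\partial_\epsilon\Omega_{r(y)}$. Put

$$T=\min\Big\{\tfrac13n^{-1/4},\ \sqrt{a/(12L)}\Big\},\qquad \tau(t)=1-T^2+t^2\quad(0\le t\le2T),$$

so that $8/9\le\tau(t)\le4/3$. Let $x\sim N(0,\tau(0)\,\mathrm{Id})$ and $g\sim\gamma$ be independent.

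Call $t\in[0,2T]$ *good* if $y=x+tg$ lies in $E$ and $g$ is an exit direction of $\Omega_{r(y)}$ at $y$. At most $M$ values of $r(y)$ occur on the segment, with $M$ as in Lemma 4. By Lemma 5, the good parameters have measure at most $2\ell M$.

For fixed $t$, the point $y$ has law $\gamma_{\tau(t)}:=N(0,\tau(t)\,\mathrm{Id})$. Conditionally on $y$ we have $g=\kappa v$, where

$$\kappa^2=\frac{\tau(0)}{\tau(t)}\ge\frac23,\qquad v\sim N(\mu,\mathrm{Id}),\qquad \mu=\frac{t\,y}{\sqrt{\tau(0)\tau(t)}} .$$

For $y\in E$ we have $R(y)\le2L$, so $|\mu^TA\mu|\le6T^2R(y)\|A\|\le a\|A\|$. By Lemma 2, $t$ is then good with conditional probability at least $2a$. Fubini's theorem yields

$$2a\int_0^{2T}\gamma_{\tau(t)}(E)\,dt\ \le\ 2\ell\,\mathbb EM. \tag{3}$$

It remains to compare the densities $\varphi_{\tau(t)}$ with $\varphi$. We have $\tau\le1$ on $[0,T]$ and $\tau\ge1$ on $[T,2T]$. So for every $y$, the inequality $(|y|^2-n)(\tau-1)\ge0$ holds throughout one of these two intervals. On that interval

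$$\ln\frac{\varphi_\tau(y)}{\varphi(y)}=-\frac n2\ln\tau+\frac{|y|^2}2\Big(1-\frac1\tau\Big)\ \ge\ -\frac n2\,\frac{(\tau-1)^2}{\tau}\ \ge\ -\frac1{16},$$

because $\ln\tau\le\tau-1$ and $|\tau-1|\le3T^2\le\frac13n^{-1/2}$. Hence the integral in (3) is at least $T\gamma(E)/2$. With Lemma 4 we obtain $\gamma(E)\le C\epsilon(1/T+k\ln^2k)$.

Adding the three parts gives

$$\gamma(\partial_\epsilon D)\le C\epsilon\big(n^{1/4}+\sqrt L+k\ln^2k\big). \tag{4}$$

We now choose $L$. In a diagonal network, Cauchy–Schwarz gives $R(y)^2\le\sum_iy_i^4$, regardless of $p$. This sum has mean $3n$ and variance $96n$, so (2) holds with $L=\sqrt{13n}$ by Chebyshev's inequality. In a general network, (2) holds with $L=4\ln(3np^2)$ by (F3). It also holds with $L=3n$, by $R(y)\le|y|^2$ and Chebyshev's inequality.

Finally, $\partial_\epsilon D$ is contained in $N_\epsilon(\{1,\dots,p\})$, and also in the union of the sets $N_\epsilon(\{r,s\})$ with $r\in I$, $s\notin I$. Lemma 3 applies to both. Together with (4), this proves the main result.

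**Theorem 7.** *For every network with $p$ prototypes, every class with $k$ prototypes and every $\epsilon>0$,*

$$\gamma(\partial_\epsilon D)\ \le\ C\epsilon\,\min\big\{kp,\ \ p\,2^{\alpha(p)},\ \ H+k\ln^2k\big\}.$$

*Here $H=n^{1/4}$ for diagonal networks, and $H=n^{1/4}+\min\{\sqrt{\ln p},\sqrt n\}$ in general. In particular, every field of a diagonal network satisfies*

$$\gamma(\partial_\epsilon\Omega_r)\le C\epsilon\min\{p,n^{1/4}\}.$$

The theorem extends to arbitrary data observed under independent noise $N(0,\sigma^2\,\mathrm{Id})$, with $\epsilon/\sigma$ in place of $\epsilon$ on the right. To see this, condition on the noise-free point and rescale.

The proof uses only that the $d_r$ are quadratic polynomials whose matrices have equal traces. Taking $d_1=0$ therefore shows that every finite intersection of sets

$$\Big\{x:\ \sum_ia_ix_i^2+b\cdot x\le\theta\Big\},\qquad\sum_ia_i=0,$$

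has Gaussian surface area $O(n^{1/4})$. When all $a_i$ vanish, this is Ball's theorem for polyhedra, up to the constant.

### 3.4 Lower bounds

Let $1\le k\le p/2$. We give two networks with two classes. Each can be padded to the prescribed $k$ and $p$ by duplicating prototypes.

For the first, place $2k$ Euclidean prototypes with alternating labels at the points $j/(2k)$, $1\le j\le2k$, of the first axis. The border consists of $2k-1$ equally spaced hyperplanes, so $\gamma(\partial_\epsilon D)\ge c\min\{1,k\epsilon\}$.

For the second, put $N=n-1$ and $q=\min\{p-k,\lfloor n^{1/4}\rfloor\}$. Let $D$ be the field of $d_0$ in the diagonal network

$$d_0=\frac1N\sum_{i\ge2}x_i^2,\qquad d_j=\frac12\Big(x_1-\frac jq\Big)^2+\frac1{2N}\sum_{i\ge2}(x_i-1)^2\quad(1\le j\le q).$$

Then

$$2(d_j-d_0)=\Big(x_1-\frac jq\Big)^2-S,\qquad S=\frac1N\sum_{i\ge2}(x_i^2+2x_i-1).$$

The summands of $S$ have mean $0$ and variance $6$. The event $0<\sqrt NS<1/6$ has positive probability for every $N$, and this probability has a positive limit by the central limit theorem. It is therefore at least $c$.

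On this event $0<\sqrt S<1/(2q)$, since $q^2\le\sqrt{2N}$. Fix such values of $x_2,\dots,x_n$. The line in direction $x_1$ then crosses the border of $D$ at the $q$ points $j/q-\sqrt S\in(0,1)$, which are $1/q$ apart. Thus $\gamma(\partial_\epsilon D)\ge c\min\{1,q\epsilon\}$.

Since $\max\{k,q\}\ge\frac14\min\{p,n^{1/4}+k\}$, the better of the two networks gives the following.

**Theorem 8.** *For $1\le k\le p/2$ there is a diagonal network with $p$ prototypes and a class with $k$ prototypes such that, for all $\epsilon>0$,*

$$\gamma(\partial_\epsilon D)\ge c\min\big\{1,\ \epsilon p,\ \epsilon(n^{1/4}+k)\big\}.$$

So, for diagonal networks with $k\le p/2$, the factor multiplying $\epsilon$ in Theorem 7 has the optimal order if $k$ is bounded, and also if $p\ge n^{1/4}\ge k\ln^2k$. Convex fields and local fields have the same maximal order $n^{1/4}$. By Nazarov's bound a convex field needs $e^{\Omega(\sqrt n)}$ competitors to reach it, whereas a local field needs only $n^{1/4}$.

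The choice of normalization is essential. Suppose that we require $\det\Lambda^r=1$ instead, as in the clustering method of [7]. With $q=p-1$, take

$$d_0=|x|^2,\qquad d_j=9q^2\Big(x_1-\frac jq\Big)^2+\frac{x_2^2}{9q^2}+\sum_{i\ge3}x_i^2\quad(1\le j\le q).$$

For $|x_2|\le1$, prototype $0$ wins at $x_1=(j-\frac12)/q$ and loses at $x_1=j/q$. Hence $\gamma(\partial_\epsilon\Omega_0)\ge c\min\{1,p\epsilon\}$ in every dimension $n\ge2$.

### 3.5 Generalization ability

Let $\mathcal F_k$ be the set of two-class networks with at most $k$ prototypes labeled $1$ and any finite number labeled $-1$. The margin bound of [8] grows with $p$ and gives no uniform guarantee for $\mathcal F_k$. For a distribution $P$ of labeled inputs, $E_P(f)$ denotes the error probability of $f$, and $\hat E_m(f)$ its error rate on $m$ independent examples.

We begin with Gaussian inputs. Klivans, O'Donnell and Servedio [12] showed that bounded surface area implies learnability. We use the sharpened form in [17]. If all sets of a family have $\Gamma\le\Gamma_0$, where $\Gamma_0\ge1$, then $L_1$ polynomial regression attains excess error $\eta\le1/2$ with high probability, for arbitrary labels, using $n^{O(\Gamma_0^2\ln(1/\eta)/\eta^2)}$ examples and time. Theorem 7 now gives:

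**Corollary 9.** *For standard Gaussian inputs and arbitrary labels, one can find with high probability a classifier whose error exceeds the infimum over the diagonal networks in $\mathcal F_k$ by at most $\eta\le1/2$, using*

$$n^{O\left((\sqrt n+k^2\ln^4k)\ln(1/\eta)/\eta^2\right)}$$

*examples and time.*

The classifier found is a polynomial threshold function, not a network. For bounded $k$ and small fixed $\eta$, the exponent is optimal up to a factor $\ln n$. Indeed, every full-dimensional polytope is a Euclidean receptive field, polytopes approximate all convex sets in measure, and convex sets require $2^{\Omega(\sqrt n)}$ examples [12].

Next we bound the error of trained networks themselves, by a dyadic tree argument of the kind used in [20]. Assume that the inputs have a density at most $B$ on $[0,1]^n$. Let $f\in\mathcal F_k$ have positive region $D$; full matrices are allowed.

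Call a dyadic cube *mixed* if $f$ is not constant on it. A mixed cube of side $2^{-j}$ lies in $\partial_\epsilon D$ for $\epsilon=\sqrt n\,2^{-j}$. Apply Lemma 6 with a fixed compactly supported Lipschitz function which equals one on $[0,1]^n$. It shows that there are at most $C_nk2^{j(n-1)}$ mixed cubes of side $2^{-j}$.

Starting from $[0,1]^n$, subdivide all mixed cubes down to the level $j_0$ with $m^{1/n}\le2^{j_0}<2m^{1/n}$. Mark every cube obtained as positive, negative or mixed. The resulting tree has at most $C_nk\,m^{1-1/n}$ nodes, and it is determined by its marks in breadth-first order. Hence the number $Q$ of possible trees satisfies $\ln Q\le C_nk\,m^{1-1/n}$. The mixed leaves have total probability at most $C_nkB\,m^{-1/n}$.

To each tree attach the event $F$ that an example falls into a non-mixed leaf whose mark differs from its label. Let $\hat P(F)$ be its empirical frequency. By Chernoff's inequality and a union bound, with probability at least $1-\delta$ all trees satisfy

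$$P(F)\le2\hat P(F)+2\ln(Q/\delta)/m .$$

Every example in $F$ is an error of $f$, and every other error of $f$ lies in a mixed leaf. Therefore

$$E_P(f)\ \le\ 2\hat E_m(f)+C_n\,kB\,m^{-1/n}+\frac{2\ln(1/\delta)}m . \tag{5}$$

To see that the exponent is optimal, take uniform inputs and write $x=(x_1,x')$. Divide $[0,1]^{n-1}$ into cubes of side $1/q$. Let $Z$ contain all their vertices, and each of their centers independently with probability $1/2$. Use one positive prototype with $d_0=x_1^2$, and negative prototypes with $d_z=|x'-z|^2/(n-1)$ for $z\in Z$. This network is diagonal, and its positive region in the unit cube is

$$\{x:\ \sqrt{n-1}\,x_1\le\operatorname{dist}(x',Z)\}.$$

The presence of a center $z$ can affect labels only in the set

$$W_z=\Big\{x\in[0,1]^n:\ |x'-z|\le\frac{\sqrt{n-1}}{2q},\ \ x_1\le\frac1{2q}\Big\},$$

which has volume at most $C_nq^{-n}$. On the other hand, it alone determines the label throughout

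$$U_z=\Big\{x:\ |x'-z|\le\frac1{8q},\ \ \frac1{8q}<\sqrt{n-1}\,x_1<\frac3{8q}\Big\},$$

because all other vertices and centers have distance at least $1/(2q)$ from $z$. The sets $U_z$ are disjoint and have volume $c_nq^{-n}$.

Take $q=\lceil(2C_nm)^{1/n}\rceil$. With probability at least $1/2$ the sample misses $W_z$. It is then independent of whether $z\in Z$, so any learner errs on half of $U_z$ on average. Summing over the $q^{n-1}$ centers gives an expected error of at least $c_n/q$. We have proved:

**Theorem 10.** *If the inputs have density at most $B$ on $[0,1]^n$, then with probability at least $1-\delta$ the bound (5) holds simultaneously for all $f\in\mathcal F_k$. Conversely, for every learner and every $m$, there is a diagonal target in $\mathcal F_1$ on which the learner has expected error at least $c_nm^{-1/n}$, with uniform inputs and noise-free labels.*

For a single convex field, Bronshtein's entropy bound $O(\epsilon^{-(n-1)/2})$ [3] and the same union bound give the faster rate $m^{-2/(n+1)}$. Local metrics therefore do have a statistical price when the number of competitors is unrestricted, and Theorem 10 determines it.

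## 4 Discussion

Normalizing each relevance profile to sum one does more than fix a scale. It makes the class borders piecewise harmonic, and this is enough to retain Ball's inequality, although the fields are not convex. A small class can therefore be surrounded by arbitrarily many competitors while its Gaussian surface area stays bounded and the family remains learnable under the distributions considered here. The bound on the border fails under a determinant constraint.

Two gaps remain. For full matrices and $p>e^{\sqrt n}$, we only know that the largest surface area of a field lies between $cn^{1/4}$ and $C\min\{\sqrt{\ln p},\sqrt n\}$. For classes with many prototypes, we do not know whether the factors $\ln^2k$ and $2^{\alpha(p)}$ in Theorem 7 are needed. The constants in the Gaussian bounds have not been optimized and are far larger than those known for convex sets.
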